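# Transcendental Capacities of Private Linear Computation for Coded Databases

Claude

*Autonomous unpublished manuscript*

**Abstract.** In private linear computation (PLC), a user downloads one of several linear combinations of messages from noncolluding databases without revealing which one. For the storage codes treated by Obead, Lin, Rosnes, and Kliewer, the PLC capacity is a rational function of the code rate. We ask which values it takes for general linear codes, with one round of queries and zero error. Fix a finite field and at least three pairwise linearly independent combinations, of rank $r$. We prove that every number in $(1/r,1)$ that can be computed to $N$ bits in $o(N)$ work space is the exact capacity of some linear storage code. For example, with two binary messages and the candidates $W^{(1)}$, $W^{(2)}$, $W^{(1)}+W^{(2)}$, there are codes of capacity $1/\sqrt2$, $\ln 2$, and $\pi/4$. The converse covers nonlinear protocols. The result includes private information retrieval with at least three messages and extends to its asymptotic capacity. In each of these settings, no algorithm can list all valid rational upper bounds on the capacities of linear codes.

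## I. Introduction

Private information retrieval (PIR) was introduced by Chor *et al.* [2]. Its capacity is known for replicated storage [3] and for maximum distance separable (MDS) coded storage [4]. Kumar *et al.* [5] found a larger class of linear codes that achieve the MDS value, and Lin *et al.* [6] proved the matching converse. The latter work points out that no capacity expression is known for an arbitrary linear storage code.

In private linear computation (PLC) [7], [8], the user wants one of $\mu$ linear combinations of the messages. Obead *et al.* [1], [9] studied PLC for a distributed storage system (DSS) that uses an $[n,k]$ code from the class of [5]. If the combinations have rank $r$, the capacity is

$$\Bigl(1+\frac kn+\dots+\Bigl(\frac kn\Bigr)^{r-1}\Bigr)^{-1}.\tag{1}$$

It is natural to hope for an extension of (1) to all linear codes, perhaps as a linear program.

Related problems give reasons for caution. Kühne and Yashfe [10] and Yashfe [11] proved that approximate multilinear and entropic representability of matroids are undecidable. Recent preprints prove undecidability of unconditional information inequalities and of a strict threshold problem in index coding [12], universality results for linear images of entropy and rank cones [13], and uncomputability of Gaussian network capacity [14]. An instance of those problems can prescribe a network or a list of constraints. Here an instance is only a generator matrix, every database may answer with any function of its content, and only the total download counts.

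In this work, we determine the exact capacity of a family of linear storage codes. With at least three pairwise linearly independent candidates, these capacities include every number in $(1/r,1)$ computable in sublinear space. They therefore include all algebraic numbers in that interval and many transcendental ones. Two messages suffice. We know of no earlier linear storage code whose PIR or PLC capacity was shown to be irrational.

Several tools come from earlier work. The scheme builds on a coordinate-free form of the index and sign assignment of Sun and Jafar [7]. The converse begins with the recursion of [1], [4]. It then applies the entropic polynomial Freiman–Ruzsa theorem [15], which was used for Reed–Muller codes in [16]. Matrix equations are encoded by von Staudt's construction, as in [10]. Obtaining real numbers as normalized kernel dimensions, and doing so with Turing machines, has precedents in work on $\ell^2$-Betti numbers [17], [18]. No result of [10]–[14] is used in the proofs.

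## II. Definitions and Problem Statement

### A. Notation and Definitions

The field $\mathbb F_q$ is fixed and has characteristic $p$. We write $[a:b]=\{a,\dots,b\}$ and $A_J=(A_j)_{j\in J}$. Entropies are in $q$-ary units unless stated otherwise.

A real number $x>0$ is *computable in sublinear space* if a deterministic Turing machine, given $N$, prints in binary an integer $z(N)$ with $|z(N)-2^Nx|\le1$, using $o(N)$ work cells and a write-only output tape.

Division and iterated multiplication of integers need only logarithmic space [19]. Hence this class is closed under reciprocals and rational multiples. It contains the positive algebraic numbers, by $O(\log N)$ Newton steps. It also contains $\pi$, $e$, and $\ln2$, by their geometrically convergent series.

### B. System Model

There are $f$ independent uniform messages $W^{(1)},\dots,W^{(f)}\in\mathbb F_q^{\beta\times k}$. Their rows are encoded by an $[n,k]$ code $\mathscr C$ with generator matrix $(g_{t,j})$.

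For $t\in[1:k]$, the *chunk* $Z_t\in\mathbb G=\mathbb F_q^{f\times\beta}$ has the $t$-th columns of the $f$ messages as its rows. The chunks are independent and uniform. Database $j$ stores

$$C_j=\sum_t g_{t,j}Z_t .$$

We specify a code by listing these linear forms.

### C. Private Linear Computation for Coded DSSs

The *candidates* are the rows $v$ of a $\mu\times f$ matrix $\mathsf V$ of rank $r$. The corresponding function is $X^{(v)}=(vZ_t)_t$. Zero rows and repetitions up to scaling do not affect the problem, so we assume that the rows are pairwise linearly independent.

**Definition 1.** In a *protocol*, the user sends queries $Q=(Q_1,\dots,Q_n)$ from finite sets. They are independent of the messages, and their joint law depends on the desired candidate $v$. Database $j$ returns $A_j=\alpha_j(Q_j,C_j)$, where $\alpha_j$ is any function. With $A=A_{[1:n]}$, we require:

- *Privacy:* the law of each $Q_j$ does not depend on $v$.
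- *Recovery:* $H(X^{(v)}\mid A,Q)=0$.

The download cost is $\mathsf D=\sum_jH(A_j\mid Q_j)$. The *capacity* $\mathsf C(\mathscr C)$ is the supremum of $k\beta/\mathsf D$ over all $\beta$ and all protocols. We put

$$\Delta(\mathscr C)=k/\mathsf C(\mathscr C)=\inf \mathsf D/\beta .$$

All schemes below have fixed answer lengths, and we count every symbol. The results therefore also hold if $\mathsf D$ is the number of downloaded symbols or $\sum_jH(A_j)$, as in [1].

We may assume $f=r$. Indeed, after an invertible linear change of the messages, the candidates involve only $r$ of them. A scheme can ignore the others. In a converse, the user can draw the others and append them to the queries.

PIR is the case of an identity matrix $\mathsf V$. Its capacity is nonincreasing in $f$, and the limit is the *asymptotic PIR capacity*. We call this setting $r=\infty$, with $1/r=0$. Throughout,

$$\theta=\sum_{i=1}^{r-1}3^{-i},$$

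so $\theta=1/2$ when $r=\infty$.

**Lemma 1.**

1. Suppose that the user draws some of the chunks and appends them to every query. Then a protocol for $\mathscr C$ gives a protocol for the code obtained by deleting those rows of the generator matrix, and then its zero columns. The entropies of the new protocol are the original ones conditioned on those chunks.
2. $\Delta(\mathscr C_1\oplus\mathscr C_2)=\Delta(\mathscr C_1)+\Delta(\mathscr C_2)$.

*Proof.* Each remaining database adds the appended chunks to its content, with their original coefficients, and answers as before. Recovery means that the answers determine $X^{(v)}$ for each query tuple of positive probability. Once that tuple and the appended chunks are fixed, the deleted databases give constant answers. This proves the first claim and the lower bound in the second. For the upper bound, repeat protocols for the two codes until they have a common $\beta$. ∎

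### D. Subspace Systems and Their Codes

A *subspace system* consists of a finite set $\mathcal P$, a partition $\Pi$ of $\mathcal P$ into *blocks*, a set of *arcs* $\mathcal A\subseteq\mathcal P^2$, and an *output* $o\in\mathcal P$. By convention it contains a block $\{\top\}$, an arc $(a,\top)$ for every $a\ne\top$, and the loop $(o,o)$.

An *assignment* is a finite $\mathbb F_p$-space $U$ with subspaces $U_a$, $a\in\mathcal P$. Its *defect* is

$$
\begin{aligned}
\operatorname{def}={}&\sum_{\mathcal B\in\Pi}\Bigl(\dim U+\sum_{a\in\mathcal B}\dim U_a-2\dim\sum_{a\in\mathcal B}U_a\Bigr)\\
&+\sum_{(a,a')\in\mathcal A}\bigl(\dim U_a-\dim(U_a\cap U_{a'})\bigr).
\end{aligned}
$$

The defect vanishes exactly when each block is a direct sum decomposition of $U$ and each arc is an inclusion.

**Definition 2.** A system *computes* $\lambda$ with integer *complexity* $K$ if $|\mathcal P|+|\mathcal A|\le K$ and the following hold.

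- (a) Every assignment satisfies $\dim U_o\ge\lambda\dim U-K\operatorname{def}$.
- (b) There is a sequence of assignments with $\operatorname{def}/\dim U\to0$ and $\dim U_o/\dim U\to\lambda$. In each of them, every block is a direct sum decomposition of $U$, and $\dim U_a\ge\dim U/K>0$ for all $a$.

We attach a code $\mathscr C_0$ to such a system. It has a chunk $Z_a$ for each $a\in\mathcal P$. It also has two *plain cells* for each block, and one *arc cell* for each arc $(a,a')$, belonging to the block of $a$. In that arc cell, put $\mathcal N_a=\{a,a'\}$. For every other element $a$ of the block of a cell, put $\mathcal N_a=\{a\}$.

Each cell has three chunks $S,T,Y$ of its own. Its databases form three *layers*. If its block is $\mathcal B$, they store the following.

| Layer | Two core databases | One helper for each $a\in\mathcal B$ |
|---|---|---|
| 1 | $S$ and $T+Y$ | $Y+\sum_{a'\in\mathcal N_a}Z_{a'}$ |
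| 2 | $T$ and $S+T+Y$ | $Y+\sum_{a'\in\mathcal N_a}Z_{a'}$ |
| 3 | $S+T$ and $S+Y$ | $Y+\sum_{a'\in\mathcal N_a}Z_{a'}$ |

In addition, each $Z_a$ is stored by three *base databases*, one per layer, and by $3^rK$ *spare databases*. For $r=\infty$ we use $2K$ spare databases.

Let $g$ be the number of cells. Then $\mathscr C_0$ has dimension $k_0=3g+|\mathcal P|\le7K$. Put $\omega=3g+|\Pi|$.

The code $\mathscr C_M$ consists of $M$ disjoint copies of $\mathscr C_0$ and one further chunk $Z_*$, with its own base and spare databases. In each copy, we add $Z_*$ to the contents of the three helpers of $o$ in the cell of the loop $(o,o)$. These helpers are called *marked*. The dimension is $k=Mk_0+1$.

## III. PLC Capacities of Linear Storage Codes

Our main result is the following.

**Theorem 1.** *Fix $\mathbb F_q$ and a matrix $\mathsf V$ of rank $r$ with at least three pairwise linearly independent rows. If $\mathsf R\in(1/r,1)$ is computable in sublinear space, then some linear code over $\mathbb F_q$ has PLC capacity exactly $\mathsf R$. Likewise, every $\mathsf R\in(0,1)$ computable in sublinear space is the asymptotic PIR capacity of a linear code over $\mathbb F_q$.*

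It follows from two theorems. The first gives the capacity of $\mathscr C_M$, and is proved in Sections IV and V.

**Theorem 2.** *There is a positive integer $\gamma$, depending only on $q$, with the following property. Suppose that $\mu\ge3$ or $r=\infty$. If a system computes $\lambda$ with complexity $K$, and $M=3K^\gamma+1$, then*

$$\Delta(\mathscr C_M)=k+\theta(M\omega+\lambda).\tag{2}$$

The second supplies the systems. A *counting machine* is a deterministic one-tape machine started on $s$ blank cells, with unalterable marks on the two ends and on one cell $j$. For all $s\ge s_0$ and $j\in[1:s]$, it must halt without leaving these cells. Let $a_s$ be the number of accepted $j$. Let $b_0$ be the number of possible descriptions of a cell, consisting of its symbol, its marks, and the state if the head is there. Put $b=b_0^2$.

**Theorem 3.** *Fix a counting machine with $a_s\ge1$ for $s\ge s_0$, and an integer $c\ge2b^2$. For each $B\ge s_0$, one can effectively construct a system and an integer $K=O(b^{3B})$ such that the system computes*

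$$\lambda=1-\frac{(c-b)c^{B-1}}{3b^B}\sum_{s\ge B}\frac{a_s}{c^s}\tag{3}$$

*with complexity $K$. The implied constant depends only on the machine and on $c$.*

This is proved in Section VI.

*Proof of Theorem 1.* Let $\tau=1/\mathsf R\in(1,r)$, and let $z(N)$ be its approximations. For $c=2^u$ and $s\ge2$, put

$$a_s=c+2-z(us)+c\,z(us-u)\in[1:2c+3].$$

The last $u+3$ bits of the two approximations determine $a_s$. For fixed $u$, it can therefore be computed in $o(s)$ cells. Thus a counting machine can accept exactly the $j\le a_s$, for all $s\ge s_0(u)$. It needs a fixed tape alphabet and $O(u)$ states, so $b=O(u^2)$. Fix $u$ so large that $c\ge2b^{3\gamma+4}$.

The series in (3) telescopes to a rational number minus $\tau$. Theorems 2 and 3 therefore give a code of dimension $k=O(b^{3(\gamma+1)B})$ and cost $\Delta\in[k,2k]$ such that

$$\sigma\tau-\Delta\in\mathbb Q,\qquad \sigma=\frac{\theta(c-b)c^{B-1}}{3b^B}\in\mathbb Q .$$

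By the choice of $c$, we have $\sigma/k\to\infty$ as $B\to\infty$. Hence the rational number $(\sigma\tau-\Delta)/(\sigma-k)$ tends to $\tau$.

By (1), a long repetition code and a long single parity-check code have rational costs $\Delta_1,\Delta_2$ and dimensions $k_1,k_2$ with $\Delta_1/k_1<\tau<\Delta_2/k_2$. For large $B$, there are thus positive rationals $y_1,y_2$ with

$$y_1k_1+y_2k_2=\sigma-k,\qquad y_1\Delta_1+y_2\Delta_2=\sigma\tau-\Delta .$$

Take a direct sum of the three codes with multiplicities proportional to $1,y_1,y_2$. By Lemma 1, its cost divided by its dimension is $\tau$. ∎

The optimal value of a finite linear or semidefinite program with rational data is algebraic whenever it is finite. Theorem 1 thus excludes such programs as a general capacity formula. The construction also limits converse proofs.

**Corollary 1.** *In each setting of Theorem 1, the set of pairs $(\mathscr C,\mathsf R)$ with $\mathsf R\in\mathbb Q$ and $\mathsf C(\mathscr C)\le\mathsf R$ is not recursively enumerable.*

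*Proof.* Given a Turing machine, build a counting machine with $s_0=2$ as follows. It accepts $j=1$ and rejects $j>2$. It accepts $j=2$ if and only if the given machine halts on empty input within $s-1$ steps. Construct its code, and let $\mathsf R$ be the rational capacity that (2) and (3) give when all $a_s=1$. Then $\mathsf C\le\mathsf R$ exactly when the given machine never halts. ∎

Neither the interval nor the number of candidates in Theorem 1 can be substantially relaxed.

**Proposition 1.** *If $2\le r<\infty$, then $1/r\le\mathsf C<1$. If $\mu=2$, then $\mathsf C$ is rational.*

*Proof.* Downloading an information set gives $\mathsf C\ge1/r$. Put $h_j=H(A_j\mid X^{(v)},Q_j)/\beta$. The answers from an information set $I$ are conditionally independent, so

$$\mathsf D/\beta\ge k+\max_I\sum_{j\in I}h_j .\tag{4}$$

Privacy and recovery of another candidate show that $\sum_{j\in J}h_j$ is at least $k$ minus the rank of the columns outside $J$. In particular, $\Delta\ge k+k/n$.

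Let $\mu=2$. Then $0\le h_j\le1$, and these inequalities place $\mathbf 1-h$ in the independence polytope of the dual matroid [20]. Hence $h$ dominates a convex combination of indicator vectors of information sets. The minimum of the right side of (4) over such combinations is attained at a rational point $h=\beta^{-1}\sum_{i=1}^\beta\mathbf 1_{I_i}$.

To achieve it, permute the rows of the two messages independently at random. Assign to database $j$ the desired rows $\{i:j\in I_i\}$ and the undesired rows $[1:\beta h_j]$. The databases in a maximizing set $I$ return these symbols separately. The others return $\beta h_j$ sums of one symbol of each message. Each query has a law independent of the demand. Column $j$ is spanned by the columns $j'\in I$ with $h_{j'}\ge h_j$, so all undesired symbols can be cancelled. This meets (4). ∎

## IV. Achievable Scheme

Take an assignment from Definition 2(b), extend its scalars to $\mathbb F_q$, and let $\ell=\dim U$. Put

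$$U_a^+=U_a+\sum_{(a',a)\in\mathcal A}U_{a'},\qquad U_*^+=U_o .$$

Linear functionals on $\mathbb G$ are identified with elements of $\mathbb F_q^r\otimes\mathbb F_q^\beta$. We first treat finite $r$.

### A. Query Generation

*1) A scheme for three replicas.* Let $\Lambda^t$ be the $t$-th exterior power of $\mathbb F_q^r$. Let $\Lambda_v^t$ be that of a fixed complement of the desired $v$. Define $\partial:\Lambda^t\to\mathbb F_q^r\otimes\Lambda^{t-1}$ by

$$\partial(e_1\wedge\dots\wedge e_t)=\sum_i(-1)^{i-1}e_i\otimes(e_1\wedge\dots\wedge\widehat{e_i}\wedge\dots\wedge e_t).$$

Consider the words $w$ over $\{1,2,3\}$, of lengths $1$ to $r$, whose adjacent letters differ. Let $w^-$ be $w$ without its last letter. Put

$$E=\bigoplus_w\Lambda_v^{|w|-1},\qquad E_i=\bigoplus_{w\text{ ending in }i}\Lambda^{|w|-1}.$$

Then $\dim E=\sum_t3\cdot2^{t-1}\binom{r-1}{t-1}=3^r$. A subscript $w$ indicates the summand. Define $\iota_i:E_i\to E$ by

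$$(x+v\wedge x')_w\mapsto x_w+x'_{w^-},\qquad x\in\Lambda_v^{|w|-1},\ x'\in\Lambda_v^{|w|-2},$$

where $x'$ is absent if $|w|=1$. This map is injective because the words $w$ and $w^-$ that occur are all distinct.

Let $\Xi_i\subseteq\mathbb F_q^r\otimes E$ be the image under $1\otimes\iota_i$ of $\bigoplus_w\partial\Lambda^{|w|}$, where $w$ ends in $i$. The standard bases of the $\Lambda^{|w|}$ give a spanning list of

$$\sum_t2^{t-1}\binom rt=3^{r-1}(1+\theta)$$

functionals. Let $\Xi=\Xi_1+\Xi_2+\Xi_3$.

For $x\in\Lambda_v^{|w|}$, the space $\Xi$ contains $(\partial x)_w$. For $x\in\Lambda_v^{|w|-1}$, it contains the image of $\partial(v\wedge x)$, which is $v\otimes x_w-(\partial x)_{w^-}$. The last term is absent if $|w|=1$, and otherwise lies in $\Xi$. Hence

$$v\otimes E\subseteq\Xi .\tag{5}$$

Taking $|w|=r-1$ and $x=v_2\wedge\dots\wedge v_r$, for a basis of the complement, also gives an element $\xi=\sum_{i=2}^rv_i\otimes e_i\in\Xi$ with linearly independent $e_i\in E$.

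*2) Queries to the layers.* Let $\beta=3^r\ell$. The user chooses a uniform isomorphism $\pi:E\otimes U\to\mathbb F_q^\beta$.

Each database in layer $i$ has a subspace $U'$ with a public basis. This subspace is $U$ for a core database, $U_a$ for a helper of $a$, and $U_a^+$ for a base database of $Z_a$, including $a=*$. The query is the restriction of $\pi\circ(\iota_i\otimes1)$ to $E_i\otimes U'$. The database returns the values of the resulting spanning list of $\Xi_i\otimes U'$, transported by $\pi$.

*3) Queries to the spare databases.* For each $a$, including $*$, take a basis of a complement of $E\otimes U_a^+$ in $E\otimes U$. Divide it into groups of fixed sizes, each at most $\dim U_a^+$. At most $3^rK$ groups are needed, so each can be given to a different spare database of $Z_a$.

Let $u_1,u_2,\dots$ be a basis of $U_a^+$. The database with group $z_1,z_2,\dots$ is asked for the functionals

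$$(1\otimes\pi)(v\otimes z_t+\xi\otimes u_t).$$

### B. Privacy and Recovery

A database in layer $i$ sees a uniform injective map on $E_i\otimes U'$, a space that does not depend on $v$. A spare database sees a list of $r\times\beta$ matrices whose rows are jointly linearly independent. By the choice of $\pi$, this list is uniform among such lists. This proves privacy.

In layer $i$, the helper of $a$ evaluates $\Xi_i\otimes U_a$ on a sum of $Y$ and chunks $Z_{a'}$. Each of these chunks satisfies $U_a\subseteq U_{a'}^+$, so its base database supplies the term to be cancelled. Since $U=\bigoplus_{a\in\mathcal B}U_a$, the user learns $\Xi_i\otimes U$ on $Y$. The two core answers then give $\Xi_i\otimes U$ on $S$ and $T$. By (5), the three layers give $vS$, $vT$, and $vY$.

The base databases of $Z_a$ give $v\otimes E\otimes U_a^+$ and $\xi\otimes U_a^+$ on $Z_a$. The spare answers then supply the rest of $vZ_a$.

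### C. Example

Let $r=2$, and let $v'$ span the complement of $v$. The space $E$ has nine basis vectors, $e_i$ and $e_{i'i}$ with $i'\ne i$. Replica $i$ returns both messages on row $e_i$. Up to scaling, it also returns the two combinations $v\otimes e_{i'i}-v'\otimes e_{i'}$.

The other replicas supply the second terms, so twelve symbols give nine desired ones. One may take $\xi=v'\otimes e_1$. Its value is already known, so each symbol from a spare database gives one further desired symbol.

### D. Achievable Rate

A cell returns $9\ell\cdot3^{r-1}(1+\theta)=3(1+\theta)\beta$ symbols. The base and spare databases of $Z_a$ together return $(1+\theta\dim U_a^+/\ell)\beta$ symbols. Also, $\sum_{a\in\mathcal P}\dim U_a^+\le|\Pi|\ell+\operatorname{def}$. Therefore

$$\frac{\mathsf D}\beta\le k+\theta\Bigl(M\omega+\frac{\dim U_o+M\operatorname{def}}{\ell}\Bigr).\tag{6}$$

Definition 2(b) now gives the upper bound in (2).

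For $r=\infty$, take any number $f$ of messages and identify $\mathbb F_q^\beta$ with $U\oplus U$. Choose a uniform linear map $\zeta:U\to\mathbb F_q^f\otimes\mathbb F_q^\beta$. For $u$ in the basis of its subspace $U'$, a database in layer 1, 2, or 3 evaluates, respectively,

$$\zeta(u),\qquad \zeta(u)+v\otimes(u,0),\qquad \zeta(u)+v\otimes(0,u).$$

The spare databases evaluate $\zeta(u_t)+v\otimes z_t$. Here the $z_t$ run through a basis of a complement of $U_a^+\oplus U_a^+$, grouped as before. Every query is a uniform list of functionals. The same decoding and counting give (6) with $\theta=1/2$, for every $f$.

## V. Converse Proof

Let $r$ be finite and $\mu\ge3$. Nothing below depends on the number of spare databases, and $\gamma$ will not depend on $r$. The case $r=\infty$ therefore follows by a limit.

In this section, entropies are measured in units of $\beta$ field symbols. Accordingly, $\dim R$ means $\beta^{-1}\log_q|R|$.

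### A. Approximating Answers by Linear Maps

For independent random variables $X,X'$ in $\mathbb G$, the Ruzsa distance is

$$d[X;X']=H(X-X')-\tfrac12H(X)-\tfrac12H(X').$$

It satisfies the triangle inequality. We use the following theorem of Gowers, Green, Manners, and Tao.

**Lemma 2** ([15, Thm. 1.3]). *There is a constant $c_p$, depending only on $p$, with the following property. For any random variables $X,X'$ in a finite $\mathbb F_p$-space, there is a variable $X''$, uniform on a subspace, such that $d[X;X'']$ and $d[X';X'']$ are at most $c_p\,d[X;X']$.*

For functions $\phi,\psi$ on $\mathbb G$ and independent uniform $C,C'\in\mathbb G$, put

$$\rho(\phi|\psi)=H(\phi(C)\mid\psi(C'),C-C'),\qquad \delta(\phi,\psi)=\rho(\phi|\psi)+\rho(\psi|\phi).$$

The difference $C-C'$ is independent of each of $C$ and $C'$. Hence $H(\phi(C))\le H(\psi(C))+\rho(\phi|\psi)$. Taking three independent uniform variables and conditioning on their differences shows that $\rho$ satisfies the triangle inequality.

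Let $\mathbb G^*$ be the space of $\mathbb F_p$-linear maps $\mathbb G\to\mathbb F_p$. We identify a subspace $R\subseteq\mathbb G^*$ with the function $R(C)=(u(C))_{u\in R}$. Then

$$\rho(\phi|R)=H(\phi(C)\mid R(C)),\qquad \rho(R|\phi)=H(R(C)\mid\phi(C)).$$

In particular, $\rho(R|R')=\dim R-\dim(R\cap R')$. Submodularity of entropy and modularity of dimension give

$$\rho(\phi|R\cap R')\le\rho(\phi|R)+\rho(\phi|R').\tag{7}$$

**Lemma 3.** *For all $\phi,\psi$, there is a subspace $R$ with $\delta(\phi,R)\le(1+c_p)\delta(\phi,\psi)$.*

*Proof.* Expanding the entropies shows that

$$\tfrac12\delta(\phi,\psi)=H(C-C'\mid\phi(C),\psi(C'))-\tfrac12H(C\mid\phi(C))-\tfrac12H(C'\mid\psi(C')).$$

This is the average Ruzsa distance between uniform variables on a fiber of $\phi$ and a fiber of $\psi$. Fix a fiber of $\psi$ whose average distance to the fibers of $\phi$ is at most $\delta/2$. By Lemma 2, it is within $c_p\delta/2$ of a subspace. The fibers of $\phi$ thus have average distance at most $(1+c_p)\delta/2$ from that subspace. Take $R$ to be its annihilator and apply the same identity. ∎

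### B. A Lower Bound on the Interference

Consider a protocol for $\mathscr C_0$ and an ordered basis $v_1,\dots,v_r$ of candidates. Write $X^{[s]}=(X^{(v_1)},\dots,X^{(v_s)})$ and

$$h_j(s)=H(A_j\mid v_1C_j,\dots,v_sC_j,Q_j),\qquad h_J(s)=\sum_{j\in J}h_j(s).$$

By privacy, these numbers do not depend on the demand. For any set $O$ of chunks,

$$H(A_J\mid X^{[s]},O,Q)\le h_J(s).\tag{8}$$

Equality holds if the contents of $J$ are linearly independent modulo $O$. In that case, a change of basis makes those contents and $O$ part of a family of independent uniform chunks.

Fix a cell. Let $\mathcal K$ be its six core databases, $\mathcal H$ its helpers, and $O$ all chunks other than its $S,T,Y$. A *triple* consists of the core databases storing $x$ and $x+Y$, for some $x\in\{S,T,S+T\}$, and one further core database. There are twelve triples. Each spans $S,T,Y$. Each core database lies in six triples, and each pair lies in at least two.

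Let $v_{s+1}$ be desired. Given $O,Y,Q$, the answers outside $\mathcal K$ are known. Also, the two core contents in each layer are independent modulo $Y$. Recovery and (8) give

$$
\begin{aligned}
h_{\mathcal K}(s)&\ge H(A_{\mathcal K}\mid X^{[s]},O,Y,Q)\\
&=2+H(A_{\mathcal K}\mid X^{[s+1]},O,Y,Q)\ge2+\tfrac13h_{\mathcal K}(s+1).
\end{aligned}\tag{9}
$$

Conditioning only on $O$, and averaging over triples, similarly gives

$$h_{\mathcal K}(s)+h_{\mathcal H}(s)\ge3+\tfrac12h_{\mathcal K}(s+1).$$

Since $h_j(r)=0$, we obtain $h_{\mathcal K}(s)\ge3(1-3^{s-r})$.

From now on, for a candidate $v$, write $h_j=H(A_j\mid vC_j,Q_j)$. Any two distinct candidates begin an ordered basis. Hence

$$h_{\mathcal K}\ge6\theta,\qquad h_{\mathcal K}+h_{\mathcal H}\ge9\theta.\tag{10}$$

If $v$ is desired and $v'\ne v$ is a candidate, the middle of (9) also gives

$$H(A_{\mathcal K}\mid X^{(v')},O,Y,Q)\ge6\theta.\tag{11}$$

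Choose a random set $J$ as follows. Take a uniform triple from each cell. For each block, add the helpers in one uniformly chosen layer among the six layers of its two plain cells. Every such $J$ is an information set, and

$$
\begin{aligned}
\mathbb E_Jh_J-\theta\omega={}&\sum_{\text{arc cells}}\frac{h_{\mathcal K}-6\theta}{2}\\
&+\sum_{\text{plain cells}}\Bigl(\frac{h_{\mathcal K}-6\theta}{3}+\frac{h_{\mathcal K}+h_{\mathcal H}-9\theta}{6}\Bigr)\ge0 .
\end{aligned}\tag{12}
$$

With $v$ desired, define the excess interference

$$
\begin{aligned}
\varepsilon(v)&=H(A\mid X^{(v)},Q)-\theta\omega\\
&=\mathbb E_JH(A\mid A_J,X^{(v)},Q)+(\mathbb E_Jh_J-\theta\omega)\ge0 .
\end{aligned}\tag{13}
$$

### C. Protocols with Small Excess

Fix three distinct candidates, now denoted $v_1,v_2,v_3$. They need not be linearly independent. Put $\varepsilon=\sum_l\varepsilon(v_l)$.

**Lemma 4.** *There is a positive integer $\gamma=\gamma(q)$ such that, for each $v\in\{v_1,v_2,v_3\}$, every helper $j$ of $o$ satisfies $h_j\ge\theta\lambda-K^\gamma\varepsilon$.*

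*Proof.* Write $x\lesssim y$ if $x\le y+K^{O(1)}\varepsilon$, where the exponent depends only on $q$. Write $x\approx y$ if this holds in both directions. There are boundedly many steps below, and each adds at most $K^{O(1)}$ errors. Expectations are over the queries.

By (10), (12), and (13), every cell has $h_{\mathcal K}\approx6\theta$ and $h_{\mathcal H}\gtrsim3\theta$. Plain cells have $h_{\mathcal H}\approx3\theta$.

*Step 1: The answers are nearly linear modulo the demand.* Let $\phi_j(C)=(\alpha_j(Q_j,C),vC)$, so that $\mathbb EH(\phi_j(C))=1+h_j$. Let $N_v\subseteq\mathbb G^*$ be the space of functionals of $vC$. It has dimension 1.

Let $R_j^v$ minimize $\delta(\phi_j,R)$ over $R\supseteq N_v$, with a fixed rule for ties. This subspace depends only on $Q_j$ and $v$. Adding $N_v$ to a subspace cannot increase its distance $\delta$ from $\phi_j$, so the bound of Lemma 3 holds for $R_j^v$.

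Suppose that $i\in J$, and that $C_j-C_i$ is a nonzero linear combination of the contents of $J\setminus\{i\}$. Then

$$H(A_j\mid A_J,X^{(v)},Q)\ge H(A_j\mid A_i,vC_i,C_{J\setminus\{i\}},Q)=\mathbb E\rho(\phi_j|\phi_i).\tag{14}$$

The equality holds because $C_{J\setminus\{i\}}$ is independent of $C_i$ and determines the uniform difference $C_j-C_i$. By (13), we get $\mathbb E\rho(\phi_j|\phi_i)\approx0$ whenever the supposition has probability at least $1/6$.

This applies in both directions to two core databases whose contents differ by a third core content. Such pairs connect the core: $S+T$ is paired with $S$ and $T$, while $S+T+Y$ is paired with $S$, $S+Y$, and $T+Y$. Lemma 3 now gives, for $i,j\in\mathcal K$,

$$
\begin{gathered}
h_j\approx\theta,\qquad \mathbb E\delta(\phi_j,R_j^v)\approx0,\\
\mathbb E\delta(R_i^v,R_j^v)\approx0,\qquad \mathbb E\dim R_j^v\approx1+\theta .
\end{gathered}\tag{15}
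$$

Next let $i$ be a helper of $a$ in a plain cell, and let $j$ be a helper in another cell whose content involves $Z_a$. If $i\in J$, then $J\setminus\{i\}$ spans all chunks except $Z_a$. Thus (14) applies again.

Put $R_a=R_i^v$ for one such $i$. Using both plain cells and the triangle inequality, we get

$$\mathbb E\rho(\phi_j|R_a)\approx0\quad\text{for every helper $j$ involving $Z_a$}.\tag{16}$$

For helpers of $a$ in plain cells, we also get $\mathbb E\delta(\phi_j,R_a)\approx0$. Set $U_a=R_a/N_v$. Since plain cells have $h_{\mathcal H}\approx3\theta$, every block satisfies

$$\sum_{a\in\mathcal B}\mathbb E\dim U_a\approx\theta .\tag{17}$$

In any cell, (16) gives $h_j\lesssim\mathbb E\dim U_a$ for the helpers of $a$. Together with (17) and $h_{\mathcal H}\gtrsim3\theta$, this yields

$$h_j\approx\mathbb E\dim U_a\quad\text{for every helper $j$ of $a$}.\tag{18}$$

*Step 2: The core answers are short.* This is the step that needs three candidates. By symmetry, let $v=v_1$ be desired. For $j\in\mathcal K$, put

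$$\widehat R_j=R_j^{v_1}\cap R_j^{v_2}\cap R_j^{v_3}.$$

The statements in (15) about a single database depend only on the law of its query. By privacy, they hold for $v_2$ and $v_3$ under the present demand as well. With (7), we obtain

$$H(A_j\mid\widehat R_j(C_j),Q)\approx0,\qquad \mathbb E\dim\bigl((\widehat R_j+N_{v_l})/N_{v_l}\bigr)\lesssim\theta .\tag{19}$$

Define $\Phi:\bigoplus_{j\in\mathcal K}\widehat R_j\to(\mathbb G^*)^2$ by sending $(u_j)$ to $\sum_ju_j(C_j)$, regarded as a functional of $(S,T)$ at $Y=0$. For $l=2,3$, it induces

$$\Phi_l:\bigoplus_{j\in\mathcal K}(\widehat R_j+N_{v_l})/N_{v_l}\longrightarrow(\mathbb G^*/N_{v_l})^2 .$$

For fixed queries, the dimension of the image of $\Phi_l$ is the joint entropy of the $\widehat R_j(C_j)$ given $X^{(v_l)},O,Y$. By (11) and (19), its expectation is $\gtrsim6\theta$. The domain has expected dimension $\lesssim6\theta$. Thus $\mathbb E\dim\ker\Phi_l\approx0$.

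Since $N_{v_2}\cap N_{v_3}=0$, the kernel of $\Phi$ embeds in $\ker\Phi_2\oplus\ker\Phi_3$. (This is the argument behind Ingleton's inequality.) The image of $\Phi$ lies in $(\sum_jR_j^{v_1})^2$, whose expected dimension is $\approx2(1+\theta)$ by (15). Therefore

$$H(A_{\mathcal K}\mid Q)\lesssim\sum_{j\in\mathcal K}\mathbb E\dim\widehat R_j\lesssim2+2\theta .\tag{20}$$

*Step 3: The helpers give an assignment.* The answers outside $\mathcal K$ are independent of $S$ and $T$, and are functions of $A_{\mathcal H},O,Q$. Recovery gives

$$
\begin{aligned}
H(A_{\mathcal K}\mid Q)&\ge2+H(A_{\mathcal K}\mid A_{\mathcal H},O,X^{(v)},Q)\\
&\ge2+3\theta-H(A_{\mathcal H}\mid O,X^{(v)},Q).
\end{aligned}
$$

The second inequality uses triples and (10). By (20), the last entropy is $\gtrsim\theta$.

Let $R=\sum_{a\in\mathcal B}\bigcap_{a'\in\mathcal N_a}R_{a'}$. Given $O$, the value $R(Y)$ determines $R(C_j)$ for every $j\in\mathcal H$. By (7) and (16), the same entropy is $\lesssim\mathbb E\dim(R/N_v)$. With (17), this shows that

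$$\mathbb E\dim\sum_{a\in\mathcal B}\ \bigcap_{a'\in\mathcal N_a}U_{a'}\ \gtrsim\ \sum_{a\in\mathcal B}\mathbb E\dim U_a .$$

For a plain cell, this says that $\mathbb E\bigl(\sum_a\dim U_a-\dim\sum_aU_a\bigr)\approx0$. For the cell of an arc $(a,a')$, it implies $\mathbb E\bigl(\dim U_a-\dim(U_a\cap U_{a'})\bigr)\approx0$.

Take $U=U_\top$, with subspaces $U_a\cap U$. Because of the arcs $(a,\top)$, intersecting with $U$ loses an expected dimension $\approx0$. Together with (17), this gives $\mathbb E\operatorname{def}\approx0$ and $\mathbb E\dim U\approx\theta$.

Apply Definition 2(a) for each query tuple and average. We obtain $\mathbb E\dim U_o\gtrsim\theta\lambda$, and (18) proves the lemma. ∎

### D. Completion of the Converse

Consider a protocol for $\mathscr C_M$. By Lemma 1, it induces a protocol on each copy of $\mathscr C_0$. Let $\varepsilon_i(v)$ be the excess in copy $i$, and let $\varepsilon_i=\sum_l\varepsilon_i(v_l)$. Number the copies so that $\varepsilon_1$ is smallest.

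Let $j$ be a marked helper in copy 1, and choose $J$ in that copy as above. Conditioning on $Z_*$ does not change $h_j$, by (8). Only $j$ involves $Z_*$ among the databases of $J\cup\{j\}$, so their contents are linearly independent. Given $Z_*,X^{(v)},Q$, the answers from different copies are independent. Hence, for $v\in\{v_1,v_2,v_3\}$,

$$
\begin{aligned}
\mathsf D/\beta\ \ge H(A\mid Q)&=k+H(A\mid X^{(v)},Q)\\
&\ge k+h_J+h_j+\sum_{i=2}^M\bigl(\theta\omega+\varepsilon_i(v)\bigr).
\end{aligned}
$$

Average over $J$ and the three candidates. By (12) and Lemma 4,

$$\mathsf D/\beta\ge k+\theta(M\omega+\lambda)+\Bigl(\frac{M-1}{3}-K^\gamma\Bigr)\varepsilon_1 .$$

The last term vanishes for $M=3K^\gamma+1$. This proves Theorem 2. ∎

## VI. Construction of the Subspace Systems

We now prove Theorem 3. The numbers $a_s$ will be kernel dimensions along the iterates of a matrix substitution. A fixed-point equation sums them with weights that decay faster than errors can grow. Dimensions are again ordinary dimensions over $\mathbb F_p$.

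### A. From Machines to Matrix Substitutions

A configuration on $s$ cells, together with an $s$-digit counter in base $b_0$, is a word of length $s$ over an alphabet $\Sigma$ of size $b$. Define a partial map on well-formed words as follows.

- A nonhalting configuration makes one step and increments its counter, unless the counter would overflow.
- An accepting configuration returns to the initial configuration with the same mark $j$, and its counter becomes zero.

The map is undefined elsewhere. Every cycle contains a return. A halting run repeats no configuration, so it has fewer than $b_0^s$ steps. For $s\ge s_0$, there are thus exactly $a_s$ cycles.

A deterministic finite automaton reading two words in parallel can check that the first is the image of the second. Number its states $1,\dots,m$, with initial state 1. Let $x_i^{(s)}$ be the zero-one matrix indexed by $\Sigma^s\times\Sigma^s$ that records acceptance from state $i$.

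For any tuple $\mathbf x=(x_1,\dots,x_m)$ of square matrices of one size, define a tuple $F(\mathbf x)$ of $b\times b$ block matrices. In its $i$-th matrix, the block indexed by a pair of letters is $x_{i'}$, where $i'$ is the state reached from $i$ on that pair. Then $\mathbf x^{(s+1)}=F(\mathbf x^{(s)})$.

Put $\nu(\mathbf x)=\dim\ker(x_1-I)$. A vector fixed by the matrix of a partial map is supported on its cycles and is constant on each, and every such vector is fixed. Hence $\nu(\mathbf x^{(s)})=a_s$.

Up to simultaneous conjugation, $F$ respects direct sums and conjugation. With $\|\mathbf x-\mathbf y\|=\max_i\operatorname{rank}(x_i-y_i)$, we have

$$\|F(\mathbf x)-F(\mathbf y)\|\le b^2\|\mathbf x-\mathbf y\|,\qquad |\nu(\mathbf x)-\nu(\mathbf y)|\le\|\mathbf x-\mathbf y\|.\tag{21}$$

### B. A Fixed-Point Equation

Let $d=b^B$ and

$$\eta=\frac{c-b}{d}\sum_{t\ge0}\frac{a_{B+t}}{c^{t+1}}\ \ge\ \frac1{2d}.$$

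Then (3) reads $\lambda=1-\eta/3$. For an unknown tuple $\mathbf x$ of $\ell\times\ell$ matrices, consider the equations

$$\Theta\,\mathbf x^{\oplus cd}=\Bigl(F(\mathbf x)^{\oplus d}\oplus(\mathbf x^{(B)}\otimes I_\ell)^{\oplus(c-b)}\Bigr)\Theta,\qquad \Theta'\Theta=I .\tag{22}$$

Here $\Theta$ and $\Theta'$ are $cd\times cd$ arrays of unknown $\ell\times\ell$ matrices. Written block by block, (22) is a list of $O(d^2)$ equations that does not depend on $\ell$. Each side of an equation is a sum of $O(d)$ products of two symbols, where a *symbol* is an unknown, 0, or 1.

**Lemma 5.** *If each equation has an error of rank at most $e$, then $|\nu(\mathbf x)-\eta\ell|=O(de)$. Moreover, there is a sequence of choices of the unknowns with $e/\ell\to0$.*

*Proof.* The second equation in (22) shows that a change of rank at most $(cd)^2e$ makes $\Theta$ invertible. The two tuples in the first equation are then conjugate up to distance $3(cd)^2e$. Put $\nu_t=\nu(F^t(\mathbf x))$ and apply $\nu\circ F^t$ to both tuples. By (21),

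$$\bigl|cd\,\nu_t-d\,\nu_{t+1}-(c-b)\ell\,a_{B+t}\bigr|\le3b^{2t}(cd)^2e .$$

Divide by $dc^{t+1}$ and sum over $t$. The terms in $\nu$ telescope to $\nu_0$, since $\nu_t\le b^t\ell$. The errors sum to $O(de)$, since $c\ge2b^2$.

For the second claim, define

$$\mathbf y_0=\mathbf x^{(B)},\qquad \mathbf y_{t+1}=F(\mathbf y_t)\oplus(\mathbf x^{(B)})^{\oplus(c-b)c^t}.$$

The matrices of $\mathbf y_t$ have size $\ell=c^td$. By induction and (21), $\mathbf y_{t+1}$ is within distance $b^{2t}cd$ of a conjugate of $\mathbf y_t^{\oplus c}$. Thus $\mathbf x=\mathbf y_t$ satisfies (22), for a suitable invertible $\Theta$, with $e\le b^{2t}cd^2=o(\ell)$. ∎

### C. From Equations to Subspaces

Introduce unknowns for the partial sums. This rewrites (22) as $O(d^3)$ equations of the form $z=w+xy$. Add the equations $x=0+1\cdot x$ and $x=0+x\cdot1$ for every symbol $x$.

Below, $(i,j)$ ranges over $(1,2),(1,3),(2,3)$, and $l$ is the remaining index. The phrase "$L=L_1\oplus L_2$ with complement $L_3$" abbreviates

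$$L_1,L_2\subseteq L,\qquad U=L_1\oplus L_2\oplus L_3,\qquad U=L\oplus L_3 .$$

Impose the following conditions on named subspaces.

1. $L_{ij}=P_i\oplus P_j$ with complement $P_l$.
2. For each symbol $x$, we have $\Gamma_{ij}^x\subseteq L_{ij}$ and $U=\Gamma_{ij}^x\oplus P_j\oplus P_l$. In addition, $U=\Gamma_{ij}^1\oplus P_i\oplus P_l$ and $\Gamma_{13}^0\subseteq P_1$.
3. For each equation $z=w+xy$, there are four new subspaces:
   - $L=\Gamma_{13}^w\oplus\Gamma_{23}^x$ with complement $P_3$;
   - $L'=\Gamma_{12}^y\oplus P_3$ with complement $P_2$;
   - $L''=\Gamma_{13}^z\oplus P_2$ with complement $P_3$;
   - a subspace $\Gamma$ contained in all three, with $U=\Gamma\oplus P_2\oplus P_3$.
4. $U=U_o\oplus U_{o'}$, where $U_{o'}$ is contained in both $\Gamma_{13}^{x_1}$ and $\Gamma_{13}^1$.

Make each decomposition of $U$ a block, with a fresh element for each name in it. For each name, select one occurrence and join it to the others by arcs in both directions. Express the inclusions by arcs, and add $\top$ and the conventional arcs. The resulting system has size $O(d^3)$.

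*Verification of Definition 2(a).* Consider any assignment. Measure the distance between subspaces by $\dim(L+L')-\dim(L\cap L')$. A sum or intersection moves by at most the total movement of its arguments. Call two subspaces *close* if their distance is $O(\operatorname{def})$. For maps, write $\sim$ if their difference has rank $O(\operatorname{def})$. These constants are absolute, because each deduction below uses boundedly many conditions.

Replace the $P_i$ by close subspaces with $U=P_1\oplus P_2\oplus P_3$ exactly. By conditions 1 and 2, $\Gamma_{ij}^x$ is close to its intersection with $P_i\oplus P_j$. The projection of this intersection to $P_i$ has kernel and cokernel of dimension $O(\operatorname{def})$. Hence $\Gamma_{ij}^x$ is close to the graph of a linear map $x_{ij}:P_i\to P_j$.

Likewise, $0_{13}\sim0$, and each $1_{ij}$ has kernel and cokernel of dimension $O(\operatorname{def})$. With $\ell=\dim P_1$, it follows that $\dim U=3\ell+O(\operatorname{def})$.

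In condition 3, replace $L,L',L''$ by the corresponding sums formed from these graphs. Their intersection is isomorphic to $\ker(z_{13}-w_{13}-x_{23}y_{12})$. Because of $\Gamma$, it has dimension at least $\ell-O(\operatorname{def})$. Thus

$$z_{13}\sim w_{13}+x_{23}y_{12}.$$

The added equations give $x_{13}\sim1_{23}x_{12}\sim x_{23}1_{12}$.

Compose approximate inverses of $1_{12}$ and $1_{23}$ to obtain $\psi:P_3\to P_1$ with $\psi1_{23}1_{12}\sim I$ and $1_{12}\psi1_{23}\sim I$. Put $\hat x=\psi x_{13}$. Then $\hat0\sim0$, $\hat1\sim I$, and

$$\hat x\hat y\sim\psi x_{23}1_{12}\psi1_{23}y_{12}\sim\psi x_{23}y_{12}.$$

So every equation $\hat z\sim\hat w+\hat x\hat y$ holds. Consequently, (22) holds with $e=O(d\operatorname{def})$.

By condition 4 and Lemma 5,

$$\dim U_{o'}\le\dim\ker(\hat x_1-I)+O(\operatorname{def})\le\eta\ell+O(d^2\operatorname{def}).$$

Hence $\dim U_o\ge\lambda\dim U-O(d^2\operatorname{def})$.

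*Verification of Definition 2(b).* Take the sequence from Lemma 5 and evaluate the partial sums. Let $P_1,P_2,P_3$ be the coordinate subspaces of $U=(\mathbb F_p^\ell)^3$. Let $\Gamma_{ij}^x$ be the graph of $x$, and define the sums as prescribed. For each equation, let $\Gamma=\{(u,yu,zu):u\in\mathbb F_p^\ell\}$. Let $U_{o'}=\Gamma_{13}^{x_1}\cap\Gamma_{13}^1$, with any complement $U_o$.

All direct sum conditions hold exactly. Only the inclusions $\Gamma\subseteq L$ can fail, and they fail by $o(\ell)$. By Lemma 5,

$$\dim U_{o'}/\dim U\to\eta/3\ge1/(6d).$$

Every other subspace has dimension at least $\ell$. Both parts of Definition 2 therefore hold with an effectively computable $K=O(d^3)$. This proves Theorem 3. ∎

## VII. Conclusion

With two candidates, the PLC capacity of a linear storage code is rational. With at least three pairwise linearly independent candidates of rank $r$, it can be any number in $(1/r,1)$ computable in sublinear space. Adding the candidate $W^{(1)}+W^{(2)}$ to two-message PIR is enough to cause this change.

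Our codes are very large, and the theorem says nothing about the capacities of short or practical codes. It also does not determine the whole set of capacities. In particular, we have not decided whether an algorithm can approximate the capacity of every linear code to a prescribed accuracy.
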